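# Hypothesis Testing for Generalized Thurstone Models: A Second-Moment Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Makur and Singh proved that the critical threshold for testing whether pairwise comparisons follow a generalized Thurstone model is $O((nk)^{-1/2})$ on every observation graph with $n$ agents and $2k$ comparisons per observed pair. We give a one-page proof of this theorem under the same hypotheses, with an explicit constant. The proof uses only second moments, and it analyzes an estimator only under the null hypothesis. We also give a short proof of their minimax lower bound that needs no cycle decomposition and applies to every graph. Together, the two arguments recover the rate $\Theta((nk)^{-1/2})$ for complete graphs.

## 1. Introduction

Rankings of teams, products, and language models are commonly inferred from pairwise comparisons. A *generalized Thurstone model* (GTM) explains such data by utilities $w_1,\dots,w_n$: agent $i$ beats agent $j$ with probability $F(w_i-w_j)$, where $F$ is a known choice function. The Gaussian case goes back to Thurstone (1927), and the logistic case is the Bradley-Terry-Luce (BTL) model (Bradley & Terry, 1952).

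Since $n$ parameters must account for up to $n(n-1)$ probabilities, the fit needs checking. *How far from every GTM must the probabilities be before a test can detect the misfit?* Makur and Singh (2025a), cited below as [MS], showed that a normalized Frobenius distance of order $(nk)^{-1/2}$ suffices on every graph and is necessary on complete graphs.

Their proof of sufficiency follows the maximum likelihood estimator under both hypotheses. This requires a best-fitting GTM $w^*$ for data that is not Thurstonian, a comparison of its error with the true separation distance, and concentration of the estimator around $w^*$.

All three can be omitted. Under the alternative, every GTM is far from the truth, so the fitted GTM is far from the truth however it was obtained. The estimator therefore needs to be accurate only under the null.

### 1.1. Main Contributions

1. We prove the upper bound of [MS, Theorem 3.2] for all graphs and all $k\ge2$ (Theorem 3.1). The proof uses first-order optimality, a three-term variance calculation, and the inequalities of Cauchy-Schwarz, Markov, and Chebyshev. It dispenses with model mismatch analysis, $f$-divergence comparisons, the Hanson-Wright inequality, and all third and fourth moment calculations.
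2. We prove a lower bound for all graphs (Theorem 3.2) that implies [MS, Theorem 3.4 and Proposition 3.5]. It is stronger on sparse graphs (Table 1).

No result of [MS] is used. We do not revisit their sequential guarantees.

**Table 1.** Orders of the bounds on the squared critical threshold $\varepsilon_{\mathsf c}^2$.

| Graph type | Upper bound ([MS] and here) | Lower bound in [MS] | Lower bound here |
|---|---|---|---|
| Complete graph | $1/(nk)$ | $1/(nk)$, odd $n$ | $1/(nk)$ |
| Regular graph of constant degree, or single cycle | $1/(nk)$ | $1/(n^2k)$ | $1/(n^{3/2}k)$ |
| Toroidal grid | $1/(nk)$ | $1/(n^{7/4}k)$ | $1/(n^{3/2}k)$ |

### 1.2. Related Literature

The proof in [MS] is the only earlier proof of the general upper bound that we know. Makur and Singh (2025b) treat the BTL case by spectral methods, with expansion conditions on the graph. Seshadri and Ugander (2020) introduced the cycle construction behind the lower bound in [MS]. Rastogi et al. (2022) study two-sample testing of comparison data, and Singh and Davidov (2026) study lack of fit for cardinal comparisons.

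Our ingredients are known, and our contribution is to show that they suffice for this theorem. The principle of learning only under the null and then testing against the learned model is taken from Acharya et al. (2015). Estimating the squared distance to a preliminary fit from fresh data appears in Robins and van der Vaart (2006), and [MS] also splits the sample in this way.

We fit the model with the *matching loss* of Auer et al. (1995) and Helmbold et al. (1995). This is a constrained form of the moment estimator studied by Wang et al. (2025). Its analysis combines a standard monotonicity argument, as in Juditsky and Nemirovski (2019, Proposition 4.1), with the trace calculation that underlies the Laplacian semi-norm bounds of Shah et al. (2016).

The lower bound uses the classical random-sign mixture (Ingster & Suslina, 2003; Paninski, 2008). Its alternatives are randomized versions of the constant matrix with entries $\frac12+\eta$, which is observed to be far from every GTM in [MS, Appendix B].

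## 2. Formal Model and Setup

We work in the setting of [MS]. The observation graph $\mathcal G=([n],\mathcal E)$ has $n\ge2$ vertices. Here $\mathcal E$ is a nonempty set of ordered pairs of distinct agents, closed under reversal, so $2\le|\mathcal E|\le n^2$. Connectivity is not required.

We regard matrices supported on $\mathcal E$ as vectors in $\mathbb R^{\mathcal E}$, so that the Frobenius norm is the Euclidean norm $\|\cdot\|$. Define $X:\mathbb R^n\to\mathbb R^{\mathcal E}$ by $(Xw)_{ij}\triangleq w_i-w_j$. Let $\Pi$ be the orthogonal projection onto the range of $X$, and note that $\operatorname{tr}\Pi\le n$.

### 2.1. Comparison Models

**Definition 2.1 (Pairwise Comparison Model).** A pairwise comparison model is a vector $P=(p_{ij})\in(0,1)^{\mathcal E}$. The data consists of $k_{ij}$ Bernoulli$(p_{ij})$ outcomes for each $(i,j)\in\mathcal E$, all independent.

As in [MS], the order of the agents may matter, so $p_{ij}+p_{ji}$ need not equal $1$.

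A *choice function* is a cumulative distribution function $F$ with $F(-x)=1-F(x)$. Fix $b>0$ and a convex set $\mathcal W\subseteq\mathbb R^n$ for which
$$\mathcal W_b\triangleq\{w\in\mathcal W:\|w\|_\infty\le b,\ w^{\mathrm T}\mathbf 1=0\}$$
is nonempty.

**Definition 2.2 (Generalized Thurstone Model).** The GTM with utilities $w\in\mathcal W_b$ is the vector $\mathsf F(w)\in\mathbb R^{\mathcal E}$ with entries $F(w_i-w_j)$.

### 2.2. Assumptions on Comparison Models

We make the two assumptions of [MS].

**Assumption 2.3 (Dynamic Range).** For a constant $\delta\in(0,\frac12)$, all $p_{ij}$ lie in $[\delta,1-\delta]$.

**Assumption 2.4 (Choice Function).** For constants $\alpha,\beta>0$, we have $-(\log F)''\ge\alpha$ and $F'\le\beta$ on $[-2b,2b]$.

The function $F'/F$ decreases at rate at least $\alpha$ and is nonnegative at $2b$. It is therefore at least $2\alpha b$ on $[-2b,0]$. Since $F'$ is even,
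$$0<\gamma\le F'\le\beta\quad\text{on }[-2b,2b],\qquad\text{where }\gamma\triangleq2\alpha bF(-2b).\tag{1}$$
We write $\kappa\triangleq\beta/\gamma$.

### 2.3. Minimax Formulation

Among the models satisfying Assumption 2.3, let $\mathcal M_0$ consist of the GTMs, and let $\mathcal M_1(\epsilon)$ consist of those $P$ with
$$\inf_{w\in\mathcal W_b}\|P-\mathsf F(w)\|\ge n\epsilon.\tag{2}$$
We test $H_0:P\in\mathcal M_0$ against $H_1:P\in\mathcal M_1(\epsilon)$. The *minimax risk* and the *critical threshold* are
$$\mathcal R(\mathcal G,\epsilon)\triangleq\inf_\phi\Big\{\sup_{P\in\mathcal M_0}\mathbb P_P(\phi=1)+\sup_{P\in\mathcal M_1(\epsilon)}\mathbb P_P(\phi=0)\Big\},$$
$$\varepsilon_{\mathsf c}\triangleq\inf\{\epsilon>0:\mathcal R(\mathcal G,\epsilon)\le\tfrac12\}.$$
Here $\phi$ ranges over randomized tests, and an empty supremum is $0$.

## 3. Main Results

We first describe the test, and then state the upper and lower bounds.

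### 3.1. Test Statistic

Suppose that $k_{ij}=2k$ on $\mathcal E$, with $k\ge2$. From the comparisons of each pair, take three disjoint blocks of size $\lfloor2k/3\rfloor\ge k/2$. Let $\hat P_1,\hat P_2,\hat P_3\in\mathbb R^{\mathcal E}$ be the empirical win frequencies in these blocks.

Use the first block to fit a GTM by the convex program
$$\hat w\in\operatorname*{arg\,min}_{w\in\mathcal W_b}\sum_{(i,j)\in\mathcal E}\int_0^{w_i-w_j}\big(F(t)-(\hat P_1)_{ij}\big)\,dt,\qquad\hat{\mathsf F}\triangleq\mathsf F(\hat w).\tag{3}$$
The objective has gradient $X^{\mathrm T}(\mathsf F(w)-\hat P_1)$. Ties are broken by any fixed rule. If $\mathcal W_b$ is not closed, we minimize over its closure, which by continuity gives the same infimum in (2).

Use the other two blocks to form
$$T\triangleq\langle\hat P_2-\hat{\mathsf F},\ \hat P_3-\hat{\mathsf F}\rangle.\tag{4}$$
The test selects $H_1$ exactly when $T>\tau\triangleq n^2\epsilon^2/2$.

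### 3.2. Upper Bound on Critical Threshold

**Theorem 3.1 (Upper Bound on Critical Threshold).** *Let $\mathcal G$ be any observation graph, and let $k_{ij}=2k$ on $\mathcal E$ with $k\ge2$. Under the assumptions of Section 2.2, for every $\epsilon>0$,*
$$\mathcal R(\mathcal G,\epsilon)\le\frac{\kappa+4}{nk\epsilon^2}.$$
*Consequently,*
$$\varepsilon_{\mathsf c}^2\le\frac{2(\kappa+4)}{nk}.$$

The proof is in Appendix A. Since $\kappa$ depends only on $F$ and $b$, this gives [MS, Theorem 3.2] with $c_2=2(\kappa+4)$. The classes $\mathcal M_1(\epsilon)$ are nested, so the single threshold $\tau=(\kappa+4)n/k$ achieves risk at most $\frac12$ for all $\epsilon^2\ge2(\kappa+4)/(nk)$.

The proof uses the assumptions only through (1). It therefore also covers choice functions such as the Laplace distribution function, which is not strongly log-concave. Appendix C shows that the same argument applies to the particular test proposed in [MS].

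### 3.3. Information-Theoretic Lower Bounds

Following [MS], we now take $k_{ij}=k$ on $\mathcal E$ and use the equal-utility model as the null point, so we assume $\mathbf 0\in\mathcal W$.

**Theorem 3.2 (Minimax Lower Bound).** *Let $c\triangleq(\frac12-\delta)^{-4}$. For every observation graph, every $k\ge1$, and every $\epsilon>0$,*
$$\mathcal R(\mathcal G,\epsilon)\ge1-\frac12\sqrt{\exp\Big(\frac{c\,k^2n^4\epsilon^4}{|\mathcal E|}\Big)-1}.\tag{5}$$
*Consequently,*
$$\varepsilon_{\mathsf c}^2\ge\sqrt{\frac{\log2}{c}}\;\frac{\sqrt{|\mathcal E|}}{n^2k}.$$

The proof is in Appendix B. Substituting $|\mathcal E|$ gives the last column of Table 1. In particular, Theorems 3.1 and 3.2 yield $\varepsilon_{\mathsf c}=\Theta((nk)^{-1/2})$ on complete graphs.

The bound in [MS, Theorem 3.4] assumes a spanning Eulerian subgraph $([n],\tilde{\mathcal E})$ with a cycle decomposition $\mathcal C$. It is (5) with $1/|\mathcal E|$ replaced by $|\tilde{\mathcal E}|^{-2}\sum_{\sigma\in\mathcal C}|\sigma|^2$. The cycle lengths $|\sigma|$ are at least $3$ and sum to $|\tilde{\mathcal E}|/2$. That quantity is thus at least $1/|\tilde{\mathcal E}|\ge1/|\mathcal E|$, and so (5) implies their bound.

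Our alternatives have $p_{ij}+p_{ji}\ne1$, which the testing problem of [MS] permits. Their cycle construction has the advantage of also applying to the variant in which $p_{ij}+p_{ji}=1$ is imposed under $H_1$. We claim no lower bound for that variant.

## 4. Conclusion

The upper bound for testing GTMs reduces to two errors of order $n/k$. One is the squared length of the noise in the at most $n$ directions that affect the fit. The other is the fluctuation of an inner product of two independent noise vectors with at most $n^2$ coordinates. For graphs of bounded degree, a factor of $\sqrt n$ still separates the upper and lower bounds on $\varepsilon_{\mathsf c}^2$ in Table 1.

## A. Proof of Theorem 3.1

Let $\xi_s\triangleq\hat P_s-P$ for $s=1,2,3$, and let $v\triangleq1/(2k)$. These three vectors are independent. Their coordinates are independent centered averages of at least $k/2$ Bernoulli variables, so
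$$\mathbb E[\xi_s]=0,\qquad\mathbb E[\xi_s\xi_s^{\mathrm T}]\preceq vI.\tag{6}$$
Write $d\triangleq\hat{\mathsf F}-P$ and $r\triangleq\|d\|$. Both depend on the data only through $\hat P_1$.

**Bounding the fitting error under $H_0$:** Suppose that $P=\mathsf F(w)$ with $w\in\mathcal W_b$, and put $u\triangleq X(\hat w-w)$. First-order optimality in (3) gives $\langle\hat{\mathsf F}-\hat P_1,u\rangle\le0$. Since $\Pi u=u$, we get
$$\langle d,u\rangle\le\langle\xi_1,u\rangle\le\|\Pi\xi_1\|\,\|u\|.$$
By (1) and the mean value theorem, each coordinate of $d$ is the corresponding coordinate of $u$ times a number in $[\gamma,\beta]$. Thus $\langle d,u\rangle$ is at least $\gamma\|u\|^2$ and at least $r^2/\beta$. It is then at least their geometric mean, $r\|u\|/\sqrt\kappa$.

It follows that $r^2\le\kappa\|\Pi\xi_1\|^2$. (If $u=0$, then $r=0$.) By (6),
$$\mathbb E[r^2]\le\kappa v\operatorname{tr}\Pi\le\kappa nv\qquad\text{under }H_0.\tag{7}$$

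**Bounding variance:** For any $P$, expanding (4) gives
$$T=r^2-\langle d,\xi_2\rangle-\langle d,\xi_3\rangle+\langle\xi_2,\xi_3\rangle.$$
Given $\hat P_1$, the last three terms are centered and pairwise uncorrelated, because $\xi_2$ and $\xi_3$ are independent and centered. By (6), their variances are at most $vr^2$, $vr^2$, and $v\,\mathbb E\|\xi_3\|^2\le n^2v^2$. Hence
$$\mathbb E[T\mid\hat P_1]=r^2,\qquad\operatorname{var}(T\mid\hat P_1)\le2vr^2+n^2v^2.\tag{8}$$

**Bounding risk:** Let $x\triangleq nv/\tau=1/(nk\epsilon^2)$. We may assume $x\le1$, since otherwise the claim is trivial.

Under $H_0$, (8) gives $\mathbb E[T^2\mid\hat P_1]\le(r^2+nv)^2$, and so $\mathbb E|T|\le\mathbb E[r^2]+nv$. By (7) and Markov's inequality,
$$\mathbb P(T>\tau)\le(\kappa+1)x.$$

Under $H_1$, (2) gives $r^2\ge n^2\epsilon^2=2\tau$ for every value of $\hat P_1$. By (8) and Chebyshev's inequality,
$$\mathbb P(T\le\tau\mid\hat P_1)\le\frac{2vr^2+n^2v^2}{(r^2/2)^2}\le\frac{4x}{n}+x^2\le3x.$$

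The two worst-case error probabilities therefore sum to at most $(\kappa+4)x$. This is at most $\frac12$ once $\epsilon^2\ge2(\kappa+4)/(nk)$. ∎

## B. Proof of Theorem 3.2

Put $\eta\triangleq n\epsilon/\sqrt{|\mathcal E|}$, so that the exponent in (5) is $ck^2\eta^4|\mathcal E|$. If $\eta>\frac12-\delta$, this exponent exceeds $2>\log5$, and the right side of (5) is negative. Assume therefore that $\eta\le\frac12-\delta$.

Draw an independent uniform sign $s_e$ for each undirected edge $e=\{i,j\}$, and define $P_s$ by
$$p_{ij}=p_{ji}=\tfrac12+\eta s_e.$$

**Bounding separation:** On the two orientations of $e$, any GTM has entries $\frac12+a$ and $\frac12-a$ for some $a$. The edge contributes $(\eta s_e-a)^2+(\eta s_e+a)^2\ge2\eta^2$ to the squared distance from $P_s$. The total is at least $|\mathcal E|\eta^2=n^2\epsilon^2$, so $P_s\in\mathcal M_1(\epsilon)$.

**Bounding risk:** Let $\mathbb E_0$ denote expectation under $\mathsf F(\mathbf 0)\in\mathcal M_0$, where every outcome is a fair coin. Let $\Lambda$ be the likelihood ratio of $P_s$ to $\mathsf F(\mathbf 0)$, averaged over $s$. Every test $\phi$ has risk at least $\mathbb E_0[\phi+(1-\phi)\Lambda]$. Therefore
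$$\mathcal R(\mathcal G,\epsilon)\ge\mathbb E_0[\min(1,\Lambda)]=1-\tfrac12\mathbb E_0|\Lambda-1|\ge1-\tfrac12\sqrt{\mathbb E_0[\Lambda^2]-1}.$$

Each undirected edge carries $2k$ outcomes, and each has likelihood ratio $1\pm2\eta s_e$. With $s'$ an independent copy of $s$,
$$\mathbb E_0[\Lambda^2]=\prod_e\mathbb E\big[(1+4\eta^2s_es_e')^{2k}\big]\le\cosh(8k\eta^2)^{|\mathcal E|/2}\le\exp(16k^2\eta^4|\mathcal E|).$$
Here we used $0\le1+t\le e^t$ for $|t|\le1$, and $\cosh t\le e^{t^2/2}$. Since $c\ge16$, this proves (5).

Finally, the right side of (5) exceeds $\frac12$ whenever the exponent is less than $\log2$. This gives the bound on $\varepsilon_{\mathsf c}$. ∎

## C. The Likelihood-Based Test

This appendix is not needed for either theorem. The test in [MS] obtains $\hat w$ by maximum likelihood from the first $k$ comparisons of each pair. With $Y^1,\dots,Y^k\in\{0,1\}^{\mathcal E}$ denoting the remaining outcomes, its statistic can be written as
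$$T_{\mathrm{MS}}=\frac1{k(k-1)}\sum_{l\ne m}\langle Y^l-\hat{\mathsf F},\ Y^m-\hat{\mathsf F}\rangle.$$
We verify (7) and (8) for this test, with $v=1/k$ and a different constant.

The statistic $T_{\mathrm{MS}}$ is the average of (4) over all choices of two disjoint blocks of size $\lfloor k/2\rfloor$ from $Y^1,\dots,Y^k$. Each choice satisfies (8), since $1/(4\lfloor k/2\rfloor)\le v$. By convexity of the variance, so does their average.

For (7), suppose that $P=\mathsf F(w)\in\mathcal M_0$, and let $\hat p_e$, $e\in\mathcal E$, be the win frequencies in the first half of the data. The estimator minimizes $\sum_e\ell_e((Xw')_e)$ over $w'\in\mathcal W_b$, where
$$\ell_e(t)\triangleq-\hat p_e\log F(t)-(1-\hat p_e)\log F(-t).$$
Assumption 2.4 gives $\ell_e''\ge\alpha$. The scores
$$g_e\triangleq-\ell_e'((Xw)_e)=\frac{(\hat p_e-p_e)\,F'((Xw)_e)}{p_e(1-p_e)}$$
are independent and centered, with variances at most $\beta^2v/(\delta(1-\delta))$. For $u=X(\hat w-w)$, first-order optimality gives
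$$0\ge\sum_e\ell_e'((X\hat w)_e)\,u_e\ge\alpha\|u\|^2-\langle g,u\rangle.$$
Hence $r\le\beta\|u\|\le(\beta/\alpha)\|\Pi g\|$. This yields (7) with $\kappa$ replaced by $\kappa'\triangleq\beta^4/(\alpha^2\delta(1-\delta))$.

The last step of Appendix A now applies with $x=nv/\tau=2/(nk\epsilon^2)$. The test that selects $H_1$ when $T_{\mathrm{MS}}>\tau$ thus has risk at most $2(\kappa'+4)/(nk\epsilon^2)$. ∎
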